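# ON THE SPECTRAL GAPS OF THE KNAPSACK MARKOV CHAIN AS THE CAPACITY DECREASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix arbitrary weights for $n$ items, and sort the capacities into $n$ levels according to the binary logarithm of the number of admissible packings. We show that on all but $\varepsilon n$ levels the knapsack Markov chain has spectral gap at least a constant times $\varepsilon/(n\log^3(2/\varepsilon))$. Thus the order $1/n$, which Löwe and Meise conjectured for large knapsacks, holds on most levels for all weights. An example shows that, for small fixed $\varepsilon$ and large $n$, the dependence on $\varepsilon$ is optimal up to the logarithm. For the worst weights, the relaxation times of all levels add up to a quantity of order between $n^2\log n$ and $n^2\log^4 n$.

## 1. Introduction and Results

Let $a_1,\dots,a_n$ be positive integers. We identify a packing with a set $x\subseteq\{1,\dots,n\}$, write $S(x)=\sum_{i\in x}a_i$, and put $X_b=\{x:S(x)\le b\}$. The knapsack Markov chain with capacity $b$ has transition probabilities
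$$Q_b(x,y)=\frac1{2n}\qquad\text{for } x,y\in X_b \text{ with } |x\triangle y|=1,$$
and otherwise stays where it is. It is reversible for the uniform measure on $X_b$. We denote its spectral gap by $\lambda_1(b)$ and call $1/\lambda_1(b)$ its relaxation time.

Löwe and Meise [7] assumed that any $\alpha n$ items fit into the knapsack, for some $\alpha>1/2$. They proved a lower bound of order $1/(n\log n)$ for the gap and conjectured the order $1/n$, which Mathieu [8] confirmed. Improving on Ding and Mossel [4], Fei and Ferreira Pinto [5] proved a bound for all monotone sets, which here reads $\lambda_1(b)\ge |X_b|/(2^{n+1}n)$. For the corresponding mixing times see [3]. These results give the order $1/n$ only when $X_b$ fills a fixed proportion of the cube. For arbitrary knapsacks, Morris and Sinclair [9] bounded the mixing time by $n^{9/2+o(1)}$, and they showed that it can be as large as $n^{2-o(1)}$.

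Approximate counting [6] runs the chain with fixed weights along a decreasing sequence of capacities. Löwe and Meise point out in [7, Remark 1.4] that their theorem does not reach the smaller knapsacks in such a sequence. We know from [9] that one of these may be slow. Here we ask how many of them can be slow for the same weights.

**Definition 1.1.** *An integer capacity $b\le\sum_i a_i$ has level $j\in\{1,\dots,n\}$ if $2^{j-1}<|X_b|\le 2^j$. The relaxation time of a level is the maximum of $1/\lambda_1(b)$ over its capacities, or $0$ if it has none. We list these $n$ numbers in decreasing order as $R_1\ge R_2\ge\dots\ge R_n$.*

Passing from one level to the next corresponds to halving the number of packings. If the subset sums are distinct, then every level occurs. For large $n$, the knapsacks considered in [7] all lie on level $n$.

**Theorem 1.2.** *There is an absolute constant $C$ such that, for all $n$, all weights and all $1\le r\le n$,*
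$$R_r\le C\,\frac{n^2}{r}\,\log^3\frac{2n}{r}.$$

**Theorem 1.3.** *There is an absolute constant $c_0>0$ such that, for every sufficiently large $n$, there are weights with*
$$R_r\ge c_0\,\frac{n^2}{r+\log n}\qquad\text{for all }1\le r\le c_0n.$$

**Remark 1.4.**

1. Let $0<\varepsilon<1$. By Theorem 1.2, every capacity outside at most $\varepsilon n$ levels satisfies
$$\lambda_1(b)\ge \frac{\varepsilon}{C\,n\log^3(2/\varepsilon)}.$$
On almost all levels $X_b$ is an exponentially small part of the cube, so the bounds of [4, 5, 7, 8] do not help there. Theorem 1.3 shows that the factor $\varepsilon$ is needed.
2. Summing over $r$ gives $\sum_rR_r=O(n^2\log^4n)$. This bounds the total relaxation time along any sequence of capacities in which the number of packings at least halves at each step. Up to logarithms, the whole sequence costs no more than a single knapsack can. In Theorem 1.3 the average of the $R_r$ is at least of order $n\log n$, so the order $n$ holds on most levels but can fail on average.
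3. The case $r=1$ gives relaxation time $O(n^2\log^3n)$, and hence mixing time $O(n^3\log^3 n)$, for every knapsack. The case $r=1$ of Theorem 1.3 corresponds to the lower bound in [9].
4. We do not know whether the factor $\log^3(2n/r)$ can be removed. Our results concern the chain itself; much faster counting algorithms use other methods [2].

Both theorems are proved in the next section. Two computations are deferred to the Appendix.

## 2. Proofs

We attach an inverse temperature to each capacity and use it to divide the items into light and heavy ones. A covering argument shows that on most levels the heavy items are not too numerous. For the light items we apply the Efron–Stein inequality to the greedy algorithm with random profits. The heavy items are treated by an exchange argument and by the distance method of [7].

Our random greedy order plays the role of the balanced almost uniform permutations of [9], and it resembles Rosén's order sampling [10]. The tilted product measures behind it are standard. They are combined with the Efron–Stein inequality, for a different purpose, in [2, Lemma 2.2].

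We write $x+i$ and $x-i$ for adding and removing an item. For an edge $e=(x,x+i)$, put $S(e)=S(x+i)$ and $\nabla_ef=f(x+i)-f(x)$. Let $\mathcal E(f)$ be the sum of $(\nabla_ef)^2$ over the edges inside $X_b$. The variational characterisation of the gap reads
$$\frac1{\lambda_1(b)}=2n\sup_{f\text{ non-constant}}\frac{\min_{s\in\mathbb R}\sum_{x\in X_b}(f(x)-s)^2}{\mathcal E(f)}.\tag{1}$$

Let $p(z)=1/(1+e^z)$ and $m(\kappa)=\sum_ia_ip(\kappa a_i)$. The function $m$ is decreasing and convex on $[0,\infty)$. Define $\theta=\theta(b)>0$ as the unique solution of
$$b=m(\theta)+1/\theta,$$
and put $z_i=\theta a_i$. The following quantities all depend on $b$:
$$d=\theta\,(b-m(2\theta)),\qquad K=\sum_i\min(z_i,1/z_i),\qquad N(z)=\#\{i:1<z_i\le z\}.$$
Since $p(z)-p(2z)=(e^z-1)(1-p(z))p(2z)\ge zp(2z)/2$, we have
$$d=1+\sum_iz_i\big(p(z_i)-p(2z_i)\big)\ge1+\frac12\sum_iz_i^2p(2z_i).\tag{2}$$
In the Appendix we show that
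$$\log_2|X_b|=\#\{i:z_i\le1\}+O(d).\tag{3}$$

Fix $T\ge2$ and set
$$\ell=C_0\log T,\qquad B=\ell^2Td,\qquad L=d+N(\ell),\qquad W_i=d+N(\max(\ell,z_i/2)).$$
Here $C_0\ge 200$ is an absolute constant, to be chosen large. The constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ are absolute, and they do not depend on $C_0$.

**Definition 2.1.** *The capacity $b$ is regular if*
$$K\le Td\tag{4}$$
*and*
$$\sum_{i:\ z_i>\ell,\ z\le z_i\le2z}\frac1{W_i}\le\frac{5B}{L}\qquad\text{for every }z>0.\tag{5}$$

Since $N(z)\le zK$, condition (4) implies $\ell L\le2B$.

**Lemma 2.2.** *Only $O(n/T)$ levels contain a capacity that is not regular.*

*Proof.* Given a set $\mathcal B$ of capacities, group its members by the dyadic interval containing $\theta(b)$. From each group choose a member with largest $d$, and call the set of chosen members $\mathcal B^*$. By (2), $\#\{i:1/2<z_i\le2\}\lesssim d$. Hence (3) shows that all levels in a group are within $O(d)$ of the level of its chosen member. Thus
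$$\#\{\text{levels met by }\mathcal B\}\lesssim\sum_{b\in\mathcal B^*}d(b).\tag{6}$$

If $\mathcal B$ consists of the capacities violating (4), the right side is at most
$$\frac1T\sum_i\sum_{b\in\mathcal B^*}\min\Big(\theta(b)a_i,\frac1{\theta(b)a_i}\Big)\lesssim\frac nT.$$

Now suppose that (4) holds and (5) fails. Put
$$n_k=\#\{i:2^k\le a_i<2^{k+1}\},\qquad D_k=d+N(\theta2^{k-1}).$$
The items with $z_i<4\ell$ contribute at most $N(4\ell)/L\le B/L$ to (5). The others lie in at most two dyadic classes $k$, for which $\theta2^{k-1}\ge\ell$ and $W_i\ge D_k$. So some $k$ satisfies
$$\theta2^{k-1}\ge\ell,\qquad Ln_k/D_k>2B.$$
In particular $D_k<n_k$. As $\sum_kn_k=n$, it suffices to show that a fixed $k$ accounts for $O(n_k/T)$ levels.

*Case a) $D_k\le n_k/T$.* By (3), the level is within $O(D_k)$ of $\#\{i:a_i\le2^{k-1}\}$, which does not depend on $b$. Since $D_k\geq 1$, this leaves $O(n_k/T)$ levels.

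*Case b) $n_k/T<D_k<n_k$.* Then $dn_k/D_k\le B$, and so $N(\ell)n_k/D_k>B=\ell^2Td$. Split these capacities into $O(\ell)$ sets $\mathcal B$, on each of which $\Delta<D_k\le2\Delta$ for some $\Delta$.

An item counted by $N(\ell)$ at some $b\in\mathcal B^*$ satisfies $1/\theta(b)<a_i\le2^{k-1}$. It is therefore counted by $D_k$ at the member of $\mathcal B^*$ with largest $\theta$. So there are at most $2\Delta$ such items, and each is counted by $N(\ell)$ at $O(\log\ell)$ members of $\mathcal B^*$. Hence
$$\sum_{b\in\mathcal B^*}d\le\frac{n_k}{\Delta\ell^2T}\sum_{b\in\mathcal B^*}N(\ell)\lesssim\frac{n_k}{\ell T}.$$
Now apply (6) and sum over the sets $\mathcal B$. □

From now on we fix a regular capacity. Multiplying $b$ and all weights by $\theta$, we may assume that $\theta=1$, so that $a_i=z_i$. Then $d\le b\le1+K\le2Td$. Let $\Lambda=\{i:a_i\le\ell\}$ be the set of *light* items and $H$ the set of the remaining, *heavy* items. From (2) and (4),
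$$\sum_{i\in\Lambda}a_i\le B,\qquad\sum_{i\in\Lambda}\min(1,a_i)\le\frac B\ell,\qquad\sum_{i\in\Lambda}a_i\min(1,a_i)\lesssim\ell L.\tag{7}$$
Put
$$\sigma=\sum_{i\in H}a_i^2e^{-a_i/36},\qquad\delta=\frac{\sigma B}{d^2}.$$
Since $\sigma\le K\ell^3e^{-\ell/36}$, we have
$$\sigma/d\le\delta\le T^2\ell^5e^{-\ell/36}.\tag{8}$$
By taking $C_0$ large we can make $\delta$ smaller than any given absolute constant, uniformly in $T\ge2$. We assume $\delta\le1/8$ from the start.

We first study the light items alone. Let $Y_c=\{x\subseteq\Lambda:S(x)\le c\}$. Write $\|g\|_c^2=\sum_{x\in Y_c}g(x)^2$, and let $\mathcal E_c(g)$ be the sum of $(\nabla_eg)^2$ over the edges inside $Y_c$. Put
$$m_\Lambda(\kappa)=\sum_{i\in\Lambda}a_ip(\kappa a_i),\qquad Z(\kappa)=\prod_{i\in\Lambda}(1+e^{-\kappa a_i}).$$
For $t>0$, let $w(t)$ be the constant that makes
$$\rho_t(\kappa)=w(t)\,e^{-\kappa t}/Z(\kappa)$$
a probability density on $[0,\infty)$. We denote averages under $\rho_t$ by $\langle\cdot\rangle_t$ and put $q_i=\langle p(\kappa a_i)\rangle_t$. The next lemma is proved in the Appendix.

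**Lemma 2.3.** *For $t\in J:=[b-d/4,b]$ the following hold.*

*(a) $t-m_\Lambda(2)\ge3d/4$ and $m_\Lambda(1/2)-b\ge d/8-3/2$.*

*(b) $\rho_t(0)\le9$, $\ q_i\le1/(2+a_i/18)$, and $\ t=\rho_t(0)+\sum_{i\in\Lambda}a_iq_i$.*

*(c) $1/18\le\langle\kappa\rangle_t\lesssim1$ and $\operatorname{Var}_{\rho_t}(\kappa)\lesssim1/d$.*

For all $t>0$ we have $(\log w)'=\langle\kappa\rangle_t$ and $(\log w)''=-\operatorname{Var}_{\rho_t}(\kappa)$. So $w$ is increasing and log-concave, and
$$w(s)\le e^{-(t-s)/18}w(t)\qquad(0<s\le t\le b).\tag{9}$$
Moreover, $w$ changes by a bounded factor on subintervals of $J$ of length at most one.

We now introduce the random greedy packing. Let $\xi_i$, $i\in\Lambda$, be independent with $\mathbb P(\xi_i>\kappa)=p(\kappa a_i)$ for $\kappa\in\mathbb R$. These are the ratios of profit to weight when the profits are standard logistic variables. Inserting the items with $\xi_i>0$ in decreasing order of $\xi_i$ gives the *greedy path*, which starts at $\emptyset$. Let $G_t$ be its last vertex in $Y_t$.

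The set $\{i:\xi_i>\kappa\}$ equals $x$ with probability $e^{-\kappa S(x)}/Z(\kappa)$. Conditioning on $\xi_i$ therefore gives, for $e=(x,x+i)$,
$$\mathbb P(\text{the path uses }e)=a_i\int_0^\infty p(\kappa a_i)\frac{e^{-\kappa S(x)}}{Z(\kappa)}\,d\kappa\le\frac{a_i}{w(S(e))}.\tag{10}$$
The path ends at $x$ with probability $1/Z(0)$. Writing $\partial_tx=\{i\in\Lambda\setminus x:S(x+i)>t\}$, we obtain for $x\in Y_t$
$$w(t)\,\mathbb P(G_t=x)=\rho_t(0)+\sum_{i\in\partial_tx}a_i\big\langle p(\kappa a_i)e^{\kappa(t-S(x))}\big\rangle_t.\tag{11}$$
Each average in (11) lies in $[q_i,1]$. If $t\in J$ and $S(x+i)\le t+1$, it is also at least $\langle e^{-\kappa}\rangle_t/2\gtrsim1$.

For $c\in[b-d/8,b]$, put $\Gamma_c=G_{c-U}$, where $U$ is uniform on $[0,1/8]$ and independent of the $\xi_i$. Note that $c-U\in J$. The event $S(x)\le c-U<S(x)+a_i$ has probability at most $\min(1,8a_i)$. So (7) and (11) give, for $x\in Y_c$,
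$$w(c)\,\mathbb P(\Gamma_c=x)\lesssim1+\ell L\,\mathbf 1_{\{c-S(x)<\ell+1\}}\lesssim B.\tag{12}$$

**Lemma 2.4.** *For $0<s\le t\le b$ and every function $g$ on $Y_t$,*
$$w(s)\,\mathbb E\big(g(G_t)-g(G_s)\big)^2\lesssim\ell\sum_{e\subseteq Y_t}e^{-|S(e)-s|/36}(\nabla_eg)^2.\tag{13}$$
*For $c\in[b-d/8,b]$ and every function $g$ on $Y_c$,*
$$w(c)\operatorname{Var}g(\Gamma_c)\lesssim B\,\mathcal E_c(g).\tag{14}$$

*Proof.* The edges $e=(x,x+i)$ of the path between $G_s$ and $G_t$ satisfy $s<S(e)\le t$. Give them the lengths $a_ie^{-(S(e)-s)/36}$. The first length is at most $\ell$, and the others add up to at most $\int_0^\infty e^{-v/36}dv=36$. By Cauchy–Schwarz, the squared increment is at most $\ell+36$ times the sum of $(\nabla_eg)^2/\text{length}(e)$ over these edges. Taking expectations and using (10) and (9) proves (13).

For (14), fix $t\in[c-1/8,c]$ and write $G=G_t$. Let $G^j$ be the greedy packing computed without item $j$. It does not depend on $\xi_j$, so the Efron–Stein inequality [1, Theorem 3.1] gives
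$$\operatorname{Var}g(G)\le\sum_{j\in\Lambda}\mathbb E\big(g(G)-g(G^j)\big)^2.$$
We pass from $G$ to $G^j$ through $G\setminus\{j\}$. By (7) and (11), $w(t)\mathbb P(G=x)\le 9+B$, and hence
$$w(t)\sum_j\mathbb E\big(g(G)-g(G\setminus\{j\})\big)^2\lesssim B\,\mathcal E_c(g).$$

The set $G\setminus\{j\}$ lies on the greedy path without $j$, at or before $G^j$. Let $e=(x,x+i)$ be an edge of that path between the two, so that $i\notin G$. Then $\xi_j>\xi_i$ and $S(x+i+j)>t$. Otherwise $x+i$ or $x+i+j$ would be a vertex of the full path inside $Y_t$, which would force $i\in G$.

It follows that $t-a_j<S(e)\le t$ and that the full path uses $(x+j,x+j+i)$. By (10), the latter event has probability at most $a_i/w(t)$. Give $e$ the length $\min(a_i,a_j)$. The weights of all inserted items but the first add up to less than $a_j$, so the total length is at most $2a_j$. As $a_ia_j/\min(a_i,a_j)\le\ell$, Cauchy–Schwarz yields
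$$w(t)\,\mathbb E\big(g(G\setminus\{j\})-g(G^j)\big)^2\le2\ell\sum_{e:\ t-a_j<S(e)\le t}(\nabla_eg)^2.$$

Now put $t=c-U$. A given edge occurs in the last sum with probability at most $\min(1,8a_j)$. Summing over $j$ and using (7), we get
$$w(c)\,\mathbb E\operatorname{Var}(g(\Gamma_c)\mid U)\lesssim B\,\mathcal E_c(g).$$
Finally, the variance of $\mathbb E(g(\Gamma_c)\mid U)$ is at most $\mathbb E(g(\Gamma_c)-g(G_c))^2$, which (13) bounds by $O(\ell\,\mathcal E_c(g)/w(c))$. □

The law of $\Gamma_c$ need not be close to uniform. Two inequalities of Hardy type lead back to the uniform measure.

**Lemma 2.5.** *Let $g$ be a function on $Y_c$. If $c\in[b-d/8,b]$, then*
$$d\,\|g\|_c^2\lesssim B\,\mathcal E_c(g)+w(c)\big(\mathbb Eg(\Gamma_c)\big)^2.\tag{15}$$
*If $0\le c\le b$ and $a\ge0$, then*
$$(d+b-c)\,\|g\|_{c-a}^2\lesssim\mathcal E_c(g)+Be^{-a/4}\|g\|_c^2.\tag{16}$$

*Proof.* Let $\eta>0$ and $\lambda\ge0$. Suppose that $\varphi:Y_t\to[0,1]$ satisfies $\varphi(x-i)\le e^{\lambda a_i}\varphi(x)$, and that numbers $\alpha_i\ge0$ satisfy
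$$\gamma_i:=\eta a_i\alpha_i\le\tfrac12,\qquad\alpha_i\big(1+e^{\lambda a_i}(1+2\gamma_i)\big)\le1.\tag{17}$$
On each edge of $Y_t$ use the elementary inequality
$$(g(x+i)-g(x))^2\ge\gamma g(x)^2-\frac\gamma{1-\gamma}g(x+i)^2$$
with $\gamma=\gamma_i\varphi(x)$. After summing, the coefficient of $g(x)^2$ is at least $\varphi(x)$ times
$$\sum_{i\in\Lambda}\gamma_i-\sum_{i\in x}\gamma_i\big(1+e^{\lambda a_i}(1+2\gamma_i)\big)-\sum_{i\in\partial_tx}\gamma_i.$$
By (17) we conclude that
$$\mathcal E_t(g)\ge\eta\sum_{x\in Y_t}\varphi(x)g(x)^2\Big[\sum_{i\in\Lambda}a_i\alpha_i-S(x)-\sum_{i\in\partial_tx}a_i\alpha_i\Big].\tag{18}$$

For (16), take $t=c$, $\eta=\lambda=1/4$ and $\alpha_i=p(a_i/2)$. Then (17) holds, because $\gamma_i\le\min(1/2,a_i/8)$. With $s=c-S(x)$, put $\varphi(x)=\min(1,e^{(s-a)/4})$. By Lemma 2.3(a) and (7), the bracket in (18) is at least
$$\frac d8+(b-c)+s-\frac32-Be^{-s/4}\ge\frac d8+(b-c)-3Be^{-s/4}.$$
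Since $\varphi=1$ on $Y_{c-a}$ and $\varphi e^{-s/4}\le e^{-a/4}$, this proves (16).

For (15), fix $t\in[c-1/8,c]$. Take $\varphi=1$, $\lambda=0$, $\eta=1/108$ and $\alpha_i=q_i(1+\eta\min(1,a_i))$. By Lemma 2.3(b), $\gamma_i\le\min(1/3,\eta a_i)$ and
$$\alpha_i(2+2\gamma_i)\le q_i(2+6\eta a_i)\le1,$$
so (17) holds. As $q_i\le1/2$, we have $q_i-p(2a_i)\le q_i\tanh a_i\le q_i\min(1,a_i)$. Lemma 2.3 therefore gives
$$\sum_{i\in\Lambda}a_i\alpha_i\ge(1+\eta)(t-\rho_t(0))-\eta\, m_\Lambda(2)\ge t+\frac{3\eta d}4-2\rho_t(0).$$
By (11), the bracket in (18) is thus at least $3\eta d/4-2w(t)\mathbb P(G_t=x)$. Hence
$$d\,\|g\|_t^2\lesssim\mathcal E_t(g)+w(t)\,\mathbb E[g(G_t)^2].\tag{19}$$

It remains to treat the top layer $Y'=Y_c\setminus Y_t$. For $e=(x,x+i)$ put
$$\beta_e=a_ip(2a_i)e^{-2(S(x)-t)}=a_i(1-p(2a_i))e^{-2(S(x+i)-t)}.$$
At a vertex $x\subseteq\Lambda$, the sum of $\beta_e$ over the edges below $x$, minus the sum over all edges above $x$, equals $e^{-2(S(x)-t)}(S(x)-m_\Lambda(2))$. On $Y'$ this is $\gtrsim d$. Multiply by $g(x)^2$, sum over $Y'$, and drop the negative terms from edges leaving $Y_c$. This gives
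$$d\sum_{Y'}g^2\lesssim\sum_{x,\,x+i\in Y'}\beta_e\big(g(x+i)^2-g(x)^2\big)+\sum_{x\in Y_t,\ x+i\in Y'}\beta_e\,g(x+i)^2.$$

In the first sum $\beta_e\le a_ip(2a_i)\le1$. For any $\epsilon>0$, each term is at most $\epsilon\beta_e^2g(x)^2+(1+1/\epsilon)(\nabla_eg)^2$. By (2), the $\beta_e^2$ at a fixed $x$ add up to at most $2d$. So for a small absolute $\epsilon$ the terms with $g(x)^2$ are absorbed by the left side.

In the second sum $\beta_e\le a_i\le\ell$, so each term is at most $2a_ig(x)^2+2\ell(\nabla_eg)^2$. By (11) and the lower bound following it, the terms $a_ig(x)^2$ add up to $O(w(t)\mathbb E[g(G_t)^2])$. Together with (19),
$$d\,\|g\|_c^2\lesssim\ell\,\mathcal E_c(g)+w(t)\,\mathbb E[g(G_t)^2].$$
Averaging over $t=c-U$ and using (14) proves (15). □

We return to the full knapsack. Write a packing as $(y,x)$, where $y\subseteq H$, $x\in Y_{c(y)}$ and $c(y)=b-S(y)$. Fix a function $f$ on $X_b$. Put $f_y=f(y,\cdot)$ and, for $i\in y$, $\nabla_if(y,x)=f(y,x)-f(y-i,x)$. We abbreviate
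$$V(y)=\|f_y\|^2_{c(y)},\qquad E(y)=\mathcal E_{c(y)}(f_y),\qquad E_i(y)=\|\nabla_if(y,\cdot)\|^2_{c(y)}.$$
Then $V:=\sum_{X_b}f^2=\sum_yV(y)$ and $\mathcal E(f)=\sum_y\big(E(y)+\sum_{i\in y}E_i(y)\big)$.

When a heavy item is removed, we shall fill part of the free space with a lighter *substitute*. Given $y$ and $i\in y$, let $I=\{j\in H\setminus y:a_j\le a_i/2\}$. For each $j\in I$, choose $u=y-i+j$ with probability $1/(L+|y|+|I|)$. With the remaining probability choose $u=y-i$; in that case all terms involving $j$ are read as zero. Denote these probabilities by $\pi_i(y,u)$.

We always have $c(u)\ge c(y)+a_i/2$. Since $L+|y|+|I|\ge W_i$,
$$\pi_i(y,u)\le\frac1{W_i}\ \text{ if }u=y-i+j,\qquad\pi_i(y,u)\le\frac{L+|u|+1}{W_i}\ \text{ if }u=y-i.\tag{20}$$
For fixed $i$ and $u$, the set $y$ is determined by the substitute $j\in u$ or by its absence.

**Lemma 2.6.** *We have*
$$\sum_{y:\ S(y)>d/16}V(y)\lesssim\frac{\ell B}d\,\mathcal E(f)+\delta V.$$

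*Proof.* For $x\in Y_{c(y)}$ we have $f(y,x)=\nabla_if(y,x)-\nabla_jf(u,x)+f(u,x)$. Applying (16) to $f_u$ with $a=a_i/2$ gives, for each $i\in y$,
$$V(y)\lesssim E_i(y)+\sum_u\pi_i(y,u)\Big[E_j(u)+\frac{E(u)+Be^{-a_i/8}V(u)}{d+S(u)}\Big].$$
Multiply by $a_i/S(y)\le\min(1,16a_i/d)$, and sum over $i\in y$ and over $y$. By (20), $\sum_y\pi_i(y,u)\lesssim L(d+S(u))/(dW_i)$. Thus
$$\sum_{y:\ S(y)>d/16}V(y)\lesssim\mathcal E(f)+\frac Ld\sum_{i\in H,\ a_i\le b}\frac{\min(1,a_i/d)}{W_i}\big(\mathcal E(f)+Be^{-a_i/8}V\big).$$
Apply (5) to dyadic ranges of $a_i\le b\le2Td$. This shows that $\sum_i\min(1,a_i/d)/W_i\lesssim\ell B/L$. Since $W_i\ge L$, the coefficient of $V$ is at most $\sigma B/d^2=\delta$. □

Let $\mathcal C=\{y\subseteq H:S(y)\le d/8\}$, and put $M(y)=\mathbb Ef_y(\Gamma_{c(y)})$ for $y\in\mathcal C$. Define $\tilde w$ on $(-\infty,b]$ by keeping $\log w$ on $J$ and continuing it to the left by its tangent line. By Lemma 2.3(c), $(\log\tilde w)'$ is at least $1/18$ and has Lipschitz constant $O(1/d)$. For every $y\subseteq H$, admissible or not, put $\nu(y)=\tilde w(c(y))$.

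**Lemma 2.7.** *We have*
$$\mathcal D:=\sum_{y\in\mathcal C}\sum_{i\in y}\nu(y)\big(M(y)-M(y-i)\big)^2\lesssim\ell B\,\mathcal E(f).$$

*Proof.* If $y\in\mathcal C$, then $u\in\mathcal C$. Construct $\Gamma=\Gamma_{c(y)}$ and $\Gamma'=\Gamma_{c(u)}$ from the same random variables. Then
$$M(y)-M(y-i)=\mathbb E\nabla_if(y,\Gamma)-\mathbb E\nabla_jf(u,\Gamma)+\mathbb E\big[f_u(\Gamma)-f_u(\Gamma')\big]+\big[M(u)-M(y-i)\big].$$
The square of the left side is at most four times the sum of the four squares. We sum each of these against $\nu(y)\pi_i(y,u)$, using Jensen's inequality for the first three.

The first term contributes $O(B\,\mathcal E(f))$, by (12).

For the second term, (12) and (20) bound the coefficient of $(\nabla_jf(u,x))^2$ by a constant times
$$\sum_{i\in H,\ a_i\le d/8}\frac1{W_i}\Big(1+\ell L\,\mathbf 1_{\{0\le c(u-j)-a_i-S(x)<\ell+1\}}\Big).$$
The indicator confines $a_i>\ell$ to an interval of length $\ell+1$. By (5) and $L\ge d$, the sum is $\lesssim(B/L)(\log(2d)+\ell L)\lesssim\ell B$.

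For the third term, (13) gives
$$\nu(y)\big(\mathbb E[f_u(\Gamma)-f_u(\Gamma')]\big)^2\lesssim\ell\sum_{e\subseteq Y_{c(u)}}e^{-|S(e)-c(y)|/36}(\nabla_ef_u)^2.$$
Fix $u$, $e$ and the substitute or its absence. Then $S(e)-c(y)=a_i-a$ for a number $a$ not depending on $i$. Applying (5) to unit intervals of $a_i$ yields
$$\sum_{i\in H}W_i^{-1}e^{-|a_i-a|/36}\lesssim B/L.$$
By (20), summing over the substitute or its absence multiplies this by at most $L+2|u|+1\lesssim L$. The contribution is $O(\ell B\,\mathcal E(f))$.

The fourth term is zero or $M(u)-M(u-j)$. As $\nu(y)\le e^{-a_i/36}\nu(u)$, it contributes at most
$$\mathcal D\sum_{i\in H}e^{-a_i/36}/W_i\le\mathcal D\,\sigma/d\le\mathcal D/8.$$
Even after multiplication by four, this is absorbed by the left side. □

*Proof of Theorem 1.2.* We first apply the distance method to $\nu$. Consider the continuous-time chain on all subsets of $H$ that removes each item at rate $1$ and inserts an absent item $i$ at rate
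$$\zeta_i(y)=\tilde w(c(y)-a_i)/\tilde w(c(y))\le e^{-a_i/18}.$$
It is reversible for $\nu$. The properties of $\tilde w$ give
$$|\zeta_i(y)-\zeta_i(y')|\lesssim\frac{a_ie^{-a_i/18}}d\,S(y\triangle y').$$

Couple two copies as follows. An item present in both is removed from both simultaneously. An item absent from both is inserted into both at the smaller of the two rates. All other moves are made separately. Each disagreement then disappears at rate at least one, so the distance $S(y\triangle y')$ has drift at most
$$-\big(1-O(\sigma/d)\big)S(y\triangle y')\le-\tfrac12S(y\triangle y')$$
when $C_0$ is large. The semigroup therefore contracts Lipschitz constants at rate $1/2$. Applying this to a non-constant eigenfunction shows that the spectral gap is at least $1/2$. Hence
$$\sum_y\nu(y)F(y)^2\le2\sum_y\sum_{i\in y}\nu(y)\big(F(y)-F(y-i)\big)^2\qquad\text{whenever }\sum_y\nu(y)F(y)=0.\tag{21}$$

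Put $\chi(y)=\min(1,(2-16S(y)/d)^+)$. Let $F=\chi M$ on $\mathcal C$ and $F=0$ elsewhere. Adding a constant to $f$ adds it to $M$, so we may assume $\sum\nu F=0$. Write
$$F(y)-F(y-i)=\chi(y)\big(M(y)-M(y-i)\big)+\big(\chi(y)-\chi(y-i)\big)M(y-i).$$
The first term occurs only for $y\in\mathcal C$, and the second only for $y-i\in\mathcal C$. We have $|\chi(y)-\chi(y-i)|\le16a_i/d$ and $\nu(y)\le e^{-a_i/18}\nu(y-i)$. Also $\nu(y)M(y)^2\lesssim BV(y)$ on $\mathcal C$, by (12). So (21) and Lemma 2.7 yield
$$\sum_y\nu(y)F(y)^2\lesssim\mathcal D+\frac{\sigma B}{d^2}V\lesssim\ell B\,\mathcal E(f)+\delta V.$$

If $S(y)\le d/16$, then $F(y)=M(y)$, and (15) gives $d\,V(y)\lesssim B\,E(y)+\nu(y)F(y)^2$. Summing over these $y$ and adding Lemma 2.6, we arrive at
$$V\lesssim\ell^3T\,\mathcal E(f)+\delta V.$$
By (8) we can now fix $C_0$ so large that the last term is absorbed. Then (1) shows that every regular capacity satisfies $1/\lambda_1(b)\lesssim n\ell^3T$.

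By Lemma 2.2, at most $C_1n/T$ levels contain a capacity that is not regular, where $C_1\ge1$ is absolute. For $T=2C_1n/r$ there are fewer than $r$ such levels. Thus $R_r\lesssim n\ell^3T$, which is the claimed bound. □

*Proof of Theorem 1.3.* Let $k=\lfloor n/4\rfloor$. Take $2k$ items of weight $1$, and $n-2k$ large items of weight $A=\lceil\sqrt{k\log n}\,\rceil$. We consider the capacities $b=k-v$, for integers $A\le v\le k/6$.

Put $\Phi(s)=\sum_{0\le j\le s}\binom{2k}j$. The ratios of consecutive binomial coefficients give
$$\Phi(s-1)\le e^{-2v/k}\Phi(s)\quad(s\le b),\qquad\binom{2k}{j+1}\le\Big(1+\frac{12v}k\Big)\binom{2k}j\quad(j\ge k-3v).\tag{22}$$
Since $vA/k\ge\log n$, the number of packings containing a large item is at most
$$\sum_{j\ge1}n^j\Phi(b-jA)\le\Phi(b)\sum_{j\ge1}n^{-j}.$$
In particular $|X_b|=(1+O(1/n))\Phi(b)$.

Let $c=b-A$ and $h=\lceil k/v\rceil$. For large $n$ we have $h\le A/2$. Let $f$ depend only on the number $j$ of unit items in the packing: it equals $1$ for $j\le c$, equals $0$ for $j\ge c+h$, and is linear in between.

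Then $f=1$ on every packing with a large item, so $\sum f^2\ge2k\,\Phi(c)$. By (22), $\Phi(c+h)\le\Phi(b)/n$, so $f$ vanishes on at least half of $X_b$. Hence
$$\min_s\sum(f-s)^2\ge k\,\Phi(c).$$
The function $f$ changes only along edges between packings without large items. As $c-h\ge k-3v$ and $(1+12v/k)^h\le e^{24}$, (22) gives
$$\mathcal E(f)\le\frac{2k}{h^2}\sum_{j=c}^{c+h-1}\binom{2k}j\lesssim\frac{v^2}k\,\Phi(c).$$
By (1), $1/\lambda_1(b)\gtrsim n^3/v^2$.

When $v$ increases by one, (22) shows that $\log\Phi(b)$ decreases by at least $2v/k$ and at most $\log4$. So, as $v$ runs from $A$ to some $v_0\le k/6$, the capacity meets $\gtrsim(v_0^2-A^2)/k$ different levels.

Take $v_0=\lceil C_2\sqrt{k(r+\log n)}\,\rceil$ with a large absolute constant $C_2$. This is allowed for large $n$ and $r\le c_0n$, provided $c_0$ is small. We obtain at least $r$ levels with relaxation time $\gtrsim n^3/v_0^2\gtrsim n^2/(r+\log n)$. □

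## Appendix A. Estimates for the tilted measures

In both proofs the weights are scaled so that $\theta=1$.

*Proof of (3).* No regularity is needed here. Let $\mu$ include each of the $n$ items independently with probability $p(4a_i)$. Under $\mu$, the weight $S$ has mean $m(4)$. Its variance $v$ satisfies
$$v\le\sum_ia_i^2p(4a_i)\le m(2)-m(4),$$
by the inequality preceding (2). By convexity, $m(2)-m(4)\le2(m(1)-m(2))\le2d$. Hence $\Delta=b-m(4)$ satisfies $1+v\le\Delta\le3d$.

If $h$ denotes the entropy of $\mu$, then $\mu(x)=\exp(-h-4(S(x)-m(4)))$. Every $x\in X_b$ has mass at least $e^{-h-4\Delta}$. By Chebyshev's inequality, the set $\{|S-m(4)|\le\Delta\}\subseteq X_b$ has measure at least $3/4$, and each of its points has mass at most $e^{-h+4\Delta}$. Thus $\log|X_b|=h+O(d)$.

Item $i$ contributes $\log2-O(a_i^2)$ to $h$ if $a_i\le1$, and $O(a_ie^{-4a_i})$ if $a_i>1$. Both errors are $O(a_i^2p(2a_i))$, so by (2) they add up to $O(d)$. □

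*Proof of Lemma 2.3.* We have $b-m_\Lambda(2)\ge d$, which gives the first part of (a). Also $b-m_\Lambda(1)\le1+\sigma\le1+d/4$. The second part of (a) then follows from the convexity inequality $m_\Lambda(1/2)\ge\frac32m_\Lambda(1)-\frac12m_\Lambda(2)$.

Put $\psi(\kappa)=t-m_\Lambda(\kappa)$. This function is non-decreasing and concave, and $\rho_t'=-\psi\rho_t$. By (a), $\psi\le3/2$ on $[0,1/2]$. Comparing with the values of $\rho_t$ on $[1/4,1/2]$, we find $\rho_t\le4e^{3/4}<9$ on $[0,1/4]$.

Hence $\kappa$ stochastically dominates the uniform law on $[0,1/9]$, and $\langle\kappa\rangle_t\ge1/18$. Using $p(z)\le e^{-z/2}/2$ and $(1-e^{-z})/z\le1/(1+z/2)$, we also get
$$q_i\le\frac12\cdot\frac{1-e^{-a_i/18}}{a_i/18}\le\frac1{2+a_i/18}.$$

For the functions $\phi$ used below, integration by parts gives
$$\langle\phi\psi\rangle_t=\phi(0)\rho_t(0)+\langle\phi'\rangle_t.\tag{23}$$
The choice $\phi=1$ completes the proof of (b).

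Let $\kappa_*=\inf\{\kappa\ge0:\psi(\kappa)\ge0\}$ and $v=|\kappa-\kappa_*|$. Since $\psi(2)\ge3d/4$, we have $\kappa_*<2$, and concavity gives
$$|\psi(\kappa)|\ge\frac{3d}8\min(v,2).$$
Take $\phi=\operatorname{sign}(\kappa-\kappa_*)(v+v^2/2)$ in (23). Then $\phi(0)\le0$, $\phi'=1+v$ and $\phi\psi\ge3dv^2/8$. Therefore
$$\frac{3d}8\langle v^2\rangle_t\le1+\langle v\rangle_t\le1+\langle v^2\rangle_t^{1/2}.$$
As $d\ge1$, this implies $\langle v^2\rangle_t\lesssim1/d$, and the upper bounds in (c) follow. □
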